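\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ra}{\mathcal{R}_{\textup{A}}}
\newcommand{\hRa}{\widehat{\mathcal{R}}_{\textup{A}}}
\newcommand{\la}{\ell_{\textup{A}}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{On a Shorter Route to Optimal Adversarial Test Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Li and Telgarsky bounding the adversarial test error of shallow ReLU networks under early-stopped adversarial training. Generalization follows from a telescoping sum of Gaussian smoothings of the loss, and linearization over all inputs follows from counting the vertices of a polytope. The argument allows general data distributions and perturbation sets, and gives a sampling error of order $\sqrt{d/n}$, up to logarithms, for $n$ examples in dimension $d$. The original proof uses covers of both the parameter space and the input space, and states the larger rate $(d+\sqrt{\tau m})/\sqrt n$ for width $m$ and perturbation radius $\tau$.
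\end{abstract}

\section{Introduction}

A neural network that is accurate on natural inputs can often be fooled by small changes to them \citep{szegedy}. The usual remedy is adversarial training, which takes gradient steps on the worst perturbations of the training examples \citep{madry}. \citet{lt} proved that an idealized form of this method approaches the best possible adversarial test error on every distribution. Their main result, Theorem 4.1, compares a trained network of width $m$ to any reference matrix $Z$ within distance $R$ of initialization. In the notation of Section~\ref{sec:setting}, it states that if $m\ge\ln(emd)$, $\eta\rho^2<2$ and $R\ge\max\{1,\eta\rho,\|Z-W_0\|\}$, then with probability at least $1-12\delta$,
\begin{equation}\label{eq:lt}
\Ra(W_{\le t})\le \frac{2\,\Ra^{(0)}(Z)}{2-\eta\rho^2}
+\tO\left(\frac1{2-\eta\rho^2}\left(\frac{R^2}{\eta t}
+\frac{\rho R(d+\sqrt{\tau m})}{\sqrt n}
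+\frac{\rho R^{4/3}d^{1/3}}{m^{1/6}}\right)\right).
\end{equation}
Here $\tau$ bounds the length of a perturbation, and $\tO$ hides logarithms of $n,m,d,1/\delta,1/\tau$.

Most of their proof tracks how the features of the network change when the input moves. In this work we show that no such estimate is needed. Two predictors that are uniformly close have close adversarial losses, whatever the adversary does. Adding Gaussian noise to the weights changes the linearized network little at \emph{every} input, and a loss that is stable under Gaussian noise generalizes.

\subsection{Our Contributions}

We prove \eqref{eq:lt} from scratch. Beyond convexity and Markov's inequality, the proof uses three textbook facts: Hoeffding's lemma, McDiarmid's inequality, and the bound on the number of cells cut out by hyperplanes.
\begin{enumerate}
\item \textbf{Gaussian smoothing (Section~\ref{sec:smoothing}).}
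We bound the uniform deviation of a loss over a ball by its sensitivity to Gaussian noise (cf.\ Lemma~\ref{lem:smooth}). The proof is a change of measure applied to each term of a telescoping sum.
\item \textbf{Adversarial training (Section~\ref{sec:training}).}
\begin{enumerate}
\item \textbf{Generalization bound.}
One moment computation controls both the size of the initial network and the effect of noise (cf.\ Lemma~\ref{lem:size}). With smoothing, it replaces the original split into clean and perturbed terms, the feature perturbation lemma, the Rademacher bound and the parameter cover.
\item \textbf{Optimization bound.}
We keep the original descent argument. The linearization it requires now comes from one count of the neurons lying in a slab (cf.\ Lemma~\ref{lem:linear}). This replaces the input cover and the two long lemmas that pass from the cover to all inputs.
\item \textbf{Optimal test error.}
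The resulting bound implies \eqref{eq:lt} and has no $\sqrt{\tau m}$ term (cf.\ Theorem~\ref{thm:main}). Up to logarithms, this answers the question of \citet[Section 5]{lt} on removing the width from the generalization bound. Consistency follows even when the width is an arbitrarily large power of $n$ (cf.\ Corollary~\ref{cor:opt}).
\end{enumerate}
\end{enumerate}

\section{Related Work}

We describe the closest results and the origins of the ideas we use.

\paragraph{Adversarial training bounds.}
\citet{gao} and \citet{zhang20} bound the adversarial training error of wide networks. For test error, \citet{zwa} use stability to treat smooth activations, while \citet{hou} and \citet{peng} study regression with different estimators. The only earlier proof of \eqref{eq:lt} that we know is the original one, which imports five lemmas from \citet{jlt}. Its parameter cover (in the proof of their Lemma 4.5) is counted in $m$ coordinates although the weights have $md$, and recounting costs a factor $\sqrt d$ in the perturbation term. Theorem~\ref{thm:main} shows that \eqref{eq:lt} nonetheless holds as stated.

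\paragraph{Near-initialization.}
Our descent lemma is that of \citet{lt}, who adapt \citet{jlt}; we include its proof. It is also standard to charge each change of activation either to a small initial preactivation or to a large weight movement \citep{als,jlt}. We make this count uniform in the input by a sample compression argument in the style of \citet{lw}.

\paragraph{Adversarial generalization bounds.}
\citet{mlk} control adversarial losses through sup-norm covers over discretized perturbation sets, and \citet{xiao} use covers that are uniform over perturbations. We share their view that the adversary should be absorbed into a uniform norm, but we construct no cover.

\paragraph{Smoothing and chaining.}
The Gaussian change of measure is the basic PAC-Bayes argument \citep{lst}, which \citet{ab} combine with chaining. \citet{ln} use successive Gaussian smoothing for infinitely smooth losses. \citet{lcg} bound the deviation of the gap between a smooth loss and its Gaussian average by Rademacher complexity; we handle that gap by smoothing it again. Up to constants, Lemma~\ref{lem:smooth} also follows from the dual Sudakov inequality \citep{ptj} and Dudley's entropy integral, so we do not claim the inequality as new. Our proof needs neither result.

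\section{Generalization by Gaussian Smoothing}\label{sec:smoothing}

This section isolates the statistical step, which involves neither networks nor adversaries.

\subsection{Setting}

Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d., and let $G$ be an independent standard Gaussian in $\R^p$. Fix a center $W_0\in\R^p$ and a radius $B>0$. For a bounded measurable function $g(V,\xi)$, continuous in $V\in\R^p$, define its deviation and its expected largest deviation by
\[
\Delta g(V):=\E_\xi\, g(V,\xi)-\frac1n\sum_{k=1}^n g(V,\xi_k),
\qquad
\Gamma(g):=\E\sup_{\|V-W_0\|\le B}\Delta g(V).
\]
Its smoothing at scale $\beta>0$ is $H_\beta g(V,\xi):=\E_G\, g(V+\beta G,\xi)$.

\subsection{Results}

\begin{lemma}\label{lem:smooth}
Suppose that $|h|\le M$ and $|h(V,\xi)-h(U,\xi)|\le\nu(V-U)$ for all $U,V,\xi$, where $\nu$ is a seminorm with $\E\,\nu(G)\le L$. Then
\[
\Gamma(h)\le\frac{M+4LB\ln(en)}{\sqrt n}.
\]
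\end{lemma}

The reason is a cancellation. Smoothing a function of size $b$ at scale $\beta$ leaves a deviation of at most $bB/(\beta\sqrt n)$. The difference $H_\beta h-H_{2\beta}h$ is such a smoothing, with $b$ of order $\beta L$. Each dyadic scale therefore costs about $LB/\sqrt n$, regardless of the dimension $p$.

\section{Adversarial Training}\label{sec:training}

We now apply Lemma~\ref{lem:smooth} to the model and algorithm of \citet{lt}.

\subsection{Setting}\label{sec:setting}

The examples $(x_k,y_k)_{k=1}^n$ are i.i.d.\ from a Borel distribution on $X\times\{\pm1\}$, where $X$ is a compact subset of the unit ball of $\R^d$. The adversary may replace $x$ by any point of a nonempty closed set $\cP(x)\subseteq X$. The map $\cP$ is upper hemicontinuous, so its graph is compact. Suprema of Borel functions over $\cP(x)$ are then universally measurable, and we integrate against completed measures. With $\ell(z)=\ln(1+e^{-z})$, put
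\[
\la(x,y,g):=\sup_{x'\in\cP(x)}\ell(yg(x')),\quad
\Ra(g):=\E\,\la(x,y,g),\quad
\hRa(g):=\frac1n\sum_{k=1}^n\la(x_k,y_k,g).
\]
The loss $\ell$ is convex and satisfies $|\ell'|\le\min\{1,\ell\}$. In particular,
\begin{equation}\label{eq:lip}
|\la(x,y,g)-\la(x,y,\tilde g)|\le\sup_{x'\in X}|g(x')-\tilde g(x')|.
\end{equation}

For $V\in\R^{m\times d}$ with rows $v_j^\T$, the network is $f(V;x):=\frac{\rho}{\sqrt m}\sum_j a_j\max\{0,v_j^\T x\}$, where $\rho>0$. The signs $a_j$ are uniform, and the initial matrix $W_0$, with rows $w_j^\T$, has standard Gaussian entries. All of these are independent of each other and of the data. Matrix norms are Frobenius norms.

The gradient $\nabla f(V;x)$ has rows $\frac\rho{\sqrt m}a_js_j(V;x)x^\T$, where $s_j(V;x)=\one[v_j^\T x>0]$ if $v_j^\T x\ne0$. At ties we allow any Borel choice of $s_j\in[0,1]$, which covers the Clarke differential. The network is $\rho$-Lipschitz in $V$, and
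\[
\|\nabla f(V;x)\|\le\rho,\qquad \ip{\nabla f(V;x)}{V}=f(V;x).
\]
The linearized network is $f^{(0)}(V;x):=\ip{\nabla f(W_0;x)}{V}$. We write $\Ra(V),\hRa(V)$ for the risks of $f(V;\cdot)$, and $\Ra^{(0)}(V),\hRa^{(0)}(V)$ for those of $f^{(0)}(V;\cdot)$.

Step $i$ of training picks $x_{i,k}\in\cP(x_k)$ maximizing $\ell(y_kf(W_i;\cdot))$ and sets
\[
W_{i+1}:=W_i-\frac\eta n\sum_{k=1}^n\ell'\big(y_kf(W_i;x_{i,k})\big)\,y_k\nabla f(W_i;x_{i,k}).
\]
Given a radius $R$, the output $W_{\le t}$ minimizes $\hRa(W_i)$ over those $0\le i\le t$ for which $W_0,\dots,W_i$ all lie within distance $2R$ of $W_0$. Throughout, $\delta\in(0,1)$ and
\[
\Lambda:=\ln(3mn/\delta)\ge\ln(en)\ge1.
\]

\subsection{Results}

\begin{theorem}\label{thm:main}
With probability at least $1-4\delta$, simultaneously for all $Z\in\R^{m\times d}$, $R\ge\max\{1,\|Z-W_0\|\}$, $t\ge1$ and $0<\eta<2/\rho^2$,
\[
\Ra(W_{\le t})\le\frac2{2-\eta\rho^2}\left[\Ra^{(0)}(Z)+\frac{R^2}{2\eta t}
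+108\rho R\left(\sqrt{\frac{d\Lambda^3}n}+\frac{R^{1/3}}{m^{1/6}}+\min\Big\{1,\frac{d\Lambda}m\Big\}^{1/2}\right)\right].
\]
\end{theorem}

This implies \eqref{eq:lt}, because $\sqrt d\le d$, $R\le R^{4/3}$ and $\min\{1,u\}^{1/2}\le u^{1/6}$. The hypotheses $m\ge\ln(emd)$ and $R\ge\eta\rho$ are not needed, and both $Z$ and $R$ may be random.

For completeness, we also derive the comparison with the optimal risk $\Ra^*:=\inf\{\Ra(g):g\text{ Borel}\}$. As in \citet{lt}, the network is now fed $\bar x:=(x;1)/\sqrt2$, and the last coordinate is never perturbed. A bounded Borel map $U:\R^{d+1}\to\R^{d+1}$ defines an infinite-width network $f_U(x):=\E\big[\one[w^\T\bar x>0]\,U(w)^\T\bar x\big]$, where $w$ is standard Gaussian.

\begin{corollary}\label{cor:opt}
For every $\eps>0$ there is a bounded $U$ with $\Ra(f_U)\le\Ra^*+\eps$. For any such $U$, let $R_\eps\ge\max\{\rho,\sup_w\|U(w)\|\}$, $R=R_\eps/\rho$ and $\eta\rho^2\le1$. Then with probability at least $1-5\delta$,
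\[
\Ra(W_{\le t})\le\Ra^*+2\eps+\tO\left(\eta\rho^2+\rho+\frac{R_\eps^2}{\eta\rho^2t}+\frac{R_\eps}{\sqrt n}+\frac{R_\eps^{4/3}}{\rho^{1/3}m^{1/6}}\right),
\]
where $\tO$ hides powers of $\Lambda$ and factors depending only on $d$. In particular, if $\rho=1/\eta=n^{-1/6}$, $t=n$, $R=n^{1/6}\ln n$ and $\sqrt n\le m\le n^q$ for a fixed $q$, then $\Ra(W_{\le t})\to\Ra^*$ almost surely.
\end{corollary}

Up to logarithms, the choices $\rho=1/\eta=\eps$, $t=R_\eps^2/\eps^2$ and $m=R_\eps^8/(\eps^6\rho^2)$ of \citet[Corollary 4.2]{lt} thus give excess risk $\mathcal O(\eps)$ from $R_\eps^2/\eps^2$ examples. Their sample size has an additional factor $\max\{1,\tau m\}$.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

The theorem combines a generalization bound for the linearized network with an optimization bound for the true one. We state the steps here and prove them in full in the appendix.

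\subsubsection{Generalization}

By \eqref{eq:lip}, the adversarial loss of $f^{(0)}(V;\cdot)$ is $1$-Lipschitz in $V$ for the seminorm
\[
\nu(U):=\sup_{x\in X}|f^{(0)}(U;x)|\le\rho\|U\|.
\]
A standard Gaussian matrix $G$ has norm about $\sqrt{md}$. Its seminorm is much smaller, because the initial network has few activation patterns.

\begin{lemma}\label{lem:size}
With probability at least $1-2\delta$ over $(a,W_0)$, both $\nu(W_0)$ and $\E_G\,\nu(G)$ are at most $L:=2\rho\sqrt{d\Lambda}$.
\end{lemma}

These two quantities are all that Lemma~\ref{lem:smooth} requires.

\begin{lemma}\label{lem:gen}
With probability at least $1-3\delta$, for every $B\in\{1,\dots,m\}$,
\[
\sup_{\|V-W_0\|\le B}\big|\Ra^{(0)}(V)-\hRa^{(0)}(V)\big|\le\gamma_B:=18\rho B\sqrt{d\Lambda^3/n}.
\]
\end{lemma}

\subsubsection{Optimization}

A neuron changes its activation at $x$ only if its weights move far or start nearly orthogonal to $x$. The inputs nearly orthogonal to a given set of rows form a polytope. It suffices to test the vertices, each of which is determined by just $d$ rows.

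\begin{lemma}\label{lem:linear}
With probability at least $1-\delta$, for every $B\in\{1,\dots,m\}$, every $x\in X$, and all $V,Z$ within distance $B$ of $W_0$,
\[
\big|\ip{\nabla f(V;x)}Z-f^{(0)}(Z;x)\big|\le\kappa_B:=4\rho B\left(\frac{B^{1/3}}{m^{1/6}}+\min\Big\{1,\frac{d\Lambda}m\Big\}^{1/2}\right).
\]
In particular, taking $Z=V$ gives $|f(V;x)-f^{(0)}(V;x)|\le\kappa_B$.
\end{lemma}

The remaining step is deterministic.

\begin{lemma}\label{lem:opt}
Let $\eta\rho^2<2$ and $\|Z-W_0\|\le R$. Suppose that $|\ip{\nabla f(V;x)}Z-f^{(0)}(Z;x)|\le\kappa$ whenever $x\in X$ and $\|V-W_0\|\le2R$. Then
\[
\hRa(W_{\le t})\le\frac2{2-\eta\rho^2}\left(\hRa^{(0)}(Z)+\kappa+\frac{R^2}{2\eta t}\right).
\]
\end{lemma}

\section{Discussion and Open Problems}

\paragraph{Small perturbations.}
The proof never uses the size or shape of the perturbation sets, so the bound does not improve as they shrink. What is the correct joint dependence on $d$ and $\tau$?

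\paragraph{Early stopping and weaker attacks.}
Like \citet{lt}, we stop near initialization and assume optimal attacks. Lemma~\ref{lem:smooth} requires neither linearity nor convexity, and no attack algorithm enters Lemma~\ref{lem:gen}. Can they be paired with an optimization analysis that drops these assumptions?

\appendix
\section{Appendix}

The three textbook facts are the following \citep{blm,matousek}.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $|Y|\le b$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2b^2/2}$ for all real $\lambda$.
\item \emph{McDiarmid's inequality.} If a function of $n$ independent variables changes by at most $2M/n$ when one variable changes, then it exceeds its mean by more than $M\sqrt{2u/n}$ with probability at most $e^{-u}$.
\item \emph{Cell count.} Any $m$ hyperplanes cut $\R^d$ into at most $\sum_{i\le d}\binom mi\le(2m)^d$ open cells.
\end{itemize}
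We work on the almost sure event that every set of at most $d$ rows of $W_0$ is linearly independent.

\subsection{Gaussian Smoothing Proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We first show that
\begin{equation}\label{eq:scale}
|g|\le b\quad\Longrightarrow\quad\Gamma(H_\beta g)\le\frac{bB}{\beta\sqrt n}.
\end{equation}
Let $Q_V:=\cN(V,\beta^2I)$. Then $\Delta(H_\beta g)(V)=\E_{Q_V}\Delta g$ and $\E_{Q_V}\ln(dQ_V/dQ_{W_0})=\|V-W_0\|^2/(2\beta^2)$. For $\lambda>0$, Jensen's inequality gives
\[
\lambda\,\Delta(H_\beta g)(V)-\frac{\|V-W_0\|^2}{2\beta^2}
=\E_{Q_V}\ln\left(e^{\lambda\Delta g}\,\frac{dQ_{W_0}}{dQ_V}\right)
\le\ln\E_{Q_{W_0}}e^{\lambda\Delta g}.
\]
The right side does not depend on $V$. By Jensen's inequality and Hoeffding's lemma, its expectation over the sample is at most $\lambda^2b^2/(2n)$. Hence $\Gamma(H_\beta g)\le B^2/(2\beta^2\lambda)+\lambda b^2/(2n)$, and optimizing $\lambda$ gives \eqref{eq:scale}.

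Now let $\beta_i:=2^{-i}B$ and $K:=\lceil\log_4n\rceil\le\ln(en)$. Variances of independent Gaussians add, so $H_{\beta_i}H_{\sqrt3\beta_i}=H_{\beta_{i-1}}$, and the following sum telescopes:
\[
h=H_Bh+\sum_{i=1}^KH_{\beta_i}\big(h-H_{\sqrt3\beta_i}h\big)+\big(h-H_{\beta_K}h\big).
\]
By hypothesis, $|h-H_\beta h|\le\E\,\nu(\beta G)\le\beta L$ for every $\beta$. In particular, the last term has deviation at most $2\beta_KL\le2LB/\sqrt n$. Applying \eqref{eq:scale} to the other terms and using the subadditivity of $\Gamma$,
\[
\Gamma(h)\le\frac{M+K\sqrt3\,LB+2LB}{\sqrt n}\le\frac{M+4LB\ln(en)}{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Generalization Proofs}

The same computation handles the initial weights and the noise.

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Let $\cS\subseteq\{0,1\}^m$ be the set of patterns $(\one[w_j^\T x>0])_j$ on the open cells cut out by the hyperplanes $w_j^\perp$. It depends only on $W_0$, and $|\cS|\le(2m)^d$. The rows orthogonal to a given $x\neq0$ are linearly independent, so a small displacement of $x$ can give them any signs. Thus $(s_j(W_0;x))_j$ lies in the convex hull of $\cS$, even at ties. For any matrix $U$ with rows $u_j^\T$, it follows that
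\[
\nu(U)\le\frac\rho{\sqrt m}\max_{s\in\cS}\Big\|\sum_ja_js_ju_j\Big\|.
\]
Fix $W_0$ and $U$, and let $\Phi(v):=\exp(\|v\|^2/(4m))$, a convex function. The vector $\sum_ja_js_ju_j$ is the conditional mean of $\sum_ja_ju_j$ given the signs $a_j$ with $s_j=1$. By Jensen's inequality,
\[
\E_a\,e^{\nu(U)^2/(4\rho^2)}\le\sum_{s\in\cS}\E_a\Phi\Big(\sum_ja_js_ju_j\Big)\le(2m)^d\,\E_a\Phi\Big(\sum_ja_ju_j\Big).
\]
Now take $U=W_0$ or $U=G$, and average over $W_0$ and $G$. In both cases $\sum_ja_ju_j\sim\cN(0,mI_d)$, so the right side has mean $(2m)^d2^{d/2}\le\delta e^{d\Lambda}$. By Markov's inequality, each of $e^{\nu(W_0)^2/(4\rho^2)}$ and $\E_G\,e^{\nu(G)^2/(4\rho^2)}$ exceeds $e^{d\Lambda}$ with probability at most $\delta$. Applying Jensen's inequality to the second and taking logarithms finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Condition on an initialization satisfying the bounds of Lemma~\ref{lem:size}, fix $B$, and let $M:=2LB$. Let $h(V,(x,y))$ be $\la(x,y,f^{(0)}(V;\cdot))-\ln2$, clipped to $[-M,M]$. By \eqref{eq:lip}, $h$ is $1$-Lipschitz for $\nu$. Clipping has no effect when $\|V-W_0\|\le B$, since comparison with the zero predictor bounds the unclipped magnitude by $\nu(V)\le L+\rho B\le M$.

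Apply Lemma~\ref{lem:smooth} and McDiarmid's inequality to $h$ and to $-h$. With probability at least $1-2e^{-\Lambda}\ge1-\delta/m$,
\[
\sup_{\|V-W_0\|\le B}|\Delta h(V)|\le\frac{M+4LB\Lambda+M\sqrt{2\Lambda}}{\sqrt n}\le\frac{9LB\Lambda}{\sqrt n}=\gamma_B.
\]
A union bound over the $m$ values of $B$ gives the claim.
\end{proof}

\subsection{Optimization Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Fix $B$ and let $r:=(B^2/m)^{1/3}$. We claim that with probability at least $1-\delta/m$,
\begin{equation}\label{eq:slab}
\big|\{j:|w_j^\T u|\le r\}\big|\le2mr+3d\Lambda\qquad\text{for every unit vector }u.
\end{equation}
Call this set $J$. We may assume $|J|\ge d$. Then the polytope $\{v:|w_j^\T v|\le r\text{ for all }j\in J\}$ is bounded and contains $u$, so it has a vertex $v$ with $\|v\|\ge1$. This vertex solves $d$ equations of the form $w_j^\T v=\pm r$, and there are at most $(2m)^d$ choices of indices and signs.

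Fix one choice and condition on its $d$ rows, which determine $v$. If $\|v\|\ge1$, each other row independently satisfies $|w_j^\T v|\le r$ with probability at most $r$. The number $N$ of such rows has $\E e^N\le(1+(e-1)r)^m\le e^{2mr}$, so $N>2mr+2d\Lambda$ with probability at most $e^{-2d\Lambda}$. Since $(2m)^de^{-2d\Lambda}\le\delta/m$, and $|J|\le d+N$ for the vertex above, \eqref{eq:slab} follows. By a union bound it holds for all $B$ with probability at least $1-\delta$.

The lemma is trivial for $x=0$. Otherwise, let $u:=x/\|x\|$ and $S:=\{j:s_j(V;x)\ne s_j(W_0;x)\}$. For $j\in S$, zero lies between $w_j^\T u$ and $v_j^\T u$, so $|w_j^\T u|\le\|v_j-w_j\|$. This has two consequences. First, at most $B^2/r^2=mr$ rows have $\|v_j-w_j\|>r$, so \eqref{eq:slab} gives $|S|\le\min\{m,3mr+3d\Lambda\}$. Second, the rows of $Z$ satisfy $|z_j^\T x|\le\|z_j-w_j\|+\|v_j-w_j\|$ for $j\in S$. By Cauchy--Schwarz,
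\[
\big|\ip{\nabla f(V;x)-\nabla f(W_0;x)}Z\big|\le\frac\rho{\sqrt m}\sum_{j\in S}|z_j^\T x|\le2\rho B\sqrt{\frac{|S|}m}\le\kappa_B.\qedhere
\]
\end{proof}

The next argument follows \citet{lt}, with the attacks and features frozen at each step.

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Define the convex function $F_i(U):=\frac1n\sum_k\ell\big(y_k\ip{\nabla f(W_i;x_{i,k})}U\big)$. Then $F_i(W_i)=\hRa(W_i)$ and $W_{i+1}=W_i-\eta\nabla F_i(W_i)$. From $|\ell'|\le\min\{1,\ell\}$ we get $\|\nabla F_i(W_i)\|^2\le\rho^2F_i(W_i)$. Expanding the square and using convexity,
\[
\|W_{i+1}-Z\|^2\le\|W_i-Z\|^2+2\eta F_i(Z)-\eta(2-\eta\rho^2)\hRa(W_i).
\]
Let $T\ge1$ be the smaller of $t$ and the first index with $\|W_i-W_0\|>2R$. For $i<T$ we have $\hRa(W_{\le t})\le\hRa(W_i)$ and $F_i(Z)\le\hRa^{(0)}(Z)+\kappa$. Summing over $i<T$ gives
\[
\frac{2-\eta\rho^2}2\,\hRa(W_{\le t})\le\hRa^{(0)}(Z)+\kappa+\frac{\|W_0-Z\|^2-\|W_T-Z\|^2}{2\eta T}.
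\]
If $T=t$, the last term is at most $R^2/(2\eta t)$. If $T<t$, it is negative, because $\|W_T-Z\|>2R-R\ge\|W_0-Z\|$.
\end{proof}

\subsection{Adversarial Training Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conclusions of Lemmas~\ref{lem:gen} and~\ref{lem:linear} hold together with probability at least $1-4\delta$. Let $B:=\lceil2R\rceil\le3R$ and $c:=2/(2-\eta\rho^2)\ge1$.

Suppose $B\le m$. Using \eqref{eq:lip}, we pass to the linearized network, then to the sample, and then back to the true network:
\[
\Ra(W_{\le t})\le\Ra^{(0)}(W_{\le t})+\kappa_B\le\hRa^{(0)}(W_{\le t})+\gamma_B+\kappa_B\le\hRa(W_{\le t})+\gamma_B+2\kappa_B.
\]
Lemma~\ref{lem:opt} and the bound $\hRa^{(0)}(Z)\le\Ra^{(0)}(Z)+\gamma_B$ now give
\[
\Ra(W_{\le t})\le c\left(\Ra^{(0)}(Z)+\frac{R^2}{2\eta t}+2\gamma_B+3\kappa_B\right),
\]
and substituting $B\le3R$ yields the theorem.

If $B>m$, the bound is immediate. The predictors $f(W_{\le t};\cdot)$ and $f^{(0)}(Z;\cdot)$ are uniformly within $2\rho R$ and $\rho R$ of $f(W_0;\cdot)$, so $\Ra(W_{\le t})\le\Ra^{(0)}(Z)+3\rho R$. Also, $R>m/3$ gives $R^{1/3}/m^{1/6}\ge1/2$.
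\end{proof}

This completes the proof of the main theorem. The corollary additionally needs a good reference matrix, which we obtain from classical approximation results and the sampling construction of \citet{jtx,jlt}.

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
\emph{Continuous predictors.} We first reprove that continuous predictors approach $\Ra^*$ \citep[Lemma 3.4]{lt}. Clipping a Borel predictor $g$ to $[-M,M]$ raises its risk by at most $\ell(M)$, so we may assume $|g|\le M$. Let $g^-(x)$ and $g^+(x)$ be its infimum and supremum over $\cP(x)$. For any $\alpha>0$, Lusin's theorem gives a compact $K\subseteq X$ of probability at least $1-\alpha$ on which both are continuous. Define
\[
u(x'):=\max\{g^-(x):x\in K,\ x'\in\cP(x)\},\qquad
v(x'):=\min\{g^+(x):x\in K,\ x'\in\cP(x)\},
\]
with values $-M$ and $M$, respectively, if there is no such $x$. Then $u\le g\le v$. Since the graph of $\cP$ over $K$ is compact, $u$ is upper semicontinuous and $v$ is lower semicontinuous. On a metric space, any such pair admits a continuous $\phi$ with $u\le\phi\le v$ \citep{tong}. For $x\in K$ we have $g^-(x)\le\phi\le g^+(x)$ on $\cP(x)$, so $\Ra(\phi)\le\Ra(g)+\alpha\ell(-M)$.

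\emph{Infinite width.} Finite sums $\sum_ic_i\max\{0,b_i^\T\bar x\}$ are uniformly dense in $C(X)$ \citep{leshno}. Averaging each $b_i$ over a small ball approximates such a sum uniformly by $\E[c(w)\max\{0,w^\T\bar x\}]$, with $c$ bounded and of bounded support. This is $f_U$ for $U(w)=c(w)w$, and \eqref{eq:lip} gives the first claim.

\emph{Finite width.} Given $U$, let $Z$ have rows $z_j:=w_j+a_jU(w_j)/(\rho\sqrt m)$. Then $\|Z-W_0\|\le R$ and
\[
f^{(0)}(Z;\bar x)=f(W_0;\bar x)+\frac1m\sum_js_j(W_0;\bar x)\,U(w_j)^\T\bar x.
\]
The first term is uniformly $\tO(\rho)$ on the event of Lemma~\ref{lem:size}, which is already counted in Theorem~\ref{thm:main}. For the second we use the inequality of \citet{vc}: if a family of sets picks out at most $\Pi$ subsets of any $2m$ points, then with probability at least $1-\delta$ all its frequencies among $m$ i.i.d.\ points are within $\sqrt{8\ln(4\Pi/\delta)/m}$ of their probabilities. The sets $\{w:w^\T\bar x>0,\ \pm U_l(w)>\theta\}$, with $x$, $\theta$, the coordinate $l$ and the sign varying, have $\Pi\le2(d+1)(2m+1)^{d+2}$. Integrating over $\theta\in[0,R_\eps]$, and allowing $dR_\eps/m$ for the at most $d$ ties, shows that the second term is uniformly within $\tO(R_\eps/\sqrt m)$ of $f_U$. Therefore
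\[
\Ra^{(0)}(Z)\le\Ra^*+\eps+\tO\big(\rho+R_\eps/\sqrt m\big).
\]
Insert this into Theorem~\ref{thm:main} in dimension $d+1$. The stated bound follows from $\Ra^*\le\ln2$, $2/(2-\eta\rho^2)\le1+\eta\rho^2\le2$ and $R_\eps/\sqrt m\le R_\eps^{4/3}\rho^{-1/3}m^{-1/6}$.

\emph{Convergence.} Take $\delta=n^{-2}$. For each fixed $\eps$, the choice $R_\eps=\ln n$ is valid for all large $n$, and the $\tO$ term is then $n^{-1/36}$ up to powers of $\ln n$. By the Borel--Cantelli lemma, $\limsup_n\Ra(W_{\le t})\le\Ra^*+2\eps$ almost surely. Let $\eps\to0$ along a sequence.
\end{proof}

\end{document}
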